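# A sharp null threshold for iterative penalized least squares in sparse canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lasso applied to pure noise selects nothing once its tuning parameter passes the universal threshold. The sparse canonical correlation analysis (SCCA) of Mai and Zhang (2019) alternates two lassos, each of which supplies the response of the other. We ask how large the penalty must be for this iteration to select nothing from independent data, whatever its initial value. Let $a$ and $b$ be the universal thresholds of the two lassos. For Gaussian data and equal tuning parameters, the answer is asymptotically $(a^2+b^2)^{1/2}$ when the largest eigenvalues of the covariance matrices grow subpolynomially and no two variables are nearly collinear. Over all covariance matrices the answer is $a+b$. This worst case is approached by arbitrarily weak equicorrelation, so the threshold is discontinuous at the identity matrix. The bound by a sum also holds in finite samples, with only one Gaussian data set. When sparse canonical pairs are present, $a+b$ is also the sharp level above which every fixed point estimates a true pair.

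**KEYWORDS**

canonical correlation analysis (CCA), LASSO, phase transition, spurious correlation, universal threshold

## 1 | INTRODUCTION

A basic quantity for any variable selection method is the smallest penalty at which pure noise gives an empty model. For the lasso with $n$ observations, $p$ standardized predictors and unit noise variance, it is asymptotically at most $(2\log p/n)^{1/2}$, the universal threshold of Donoho and Johnstone (1994). Correlation among the predictors can only lower it (Šidák, 1967). Giacobino et al. (2017) derived such null thresholds for many estimators and used them for tuning.

The same need arises when two high-dimensional measurements, such as gene expression and copy number, are related to each other. Given data matrices $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^{n\times q}$, canonical correlation analysis (CCA) seeks highly correlated combinations $\mathbf Y\alpha$ and $\mathbf X\beta$. Write $\langle x,y\rangle=x^{\rm T}y/n$ and $\|x\|_n^2=\langle x,x\rangle$. Mai and Zhang (2019) estimate the first canonical pair by

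$$\min_{\alpha,\beta}\ \tfrac12\|\mathbf Y\alpha-\mathbf X\beta\|_n^2+\lambda_\alpha\|\alpha\|_1+\lambda_\beta\|\beta\|_1,\quad\text{s.t. }\|\mathbf Y\alpha\|_n=\|\mathbf X\beta\|_n=1.\tag{1}$$

Their algorithm fits a lasso of $\mathbf Y\alpha$ on $\mathbf X$, rescales the fit, does the same in the other direction, and repeats. The condition for a single such step to return zero is elementary (see Yoon et al., 2020). It does not give a threshold for the iteration, because each response has already been fitted to the predictors on which it is next regressed.

Existing theory does not supply this threshold either. Mai and Zhang (2019) show that some local minimizer of (1) is consistent when the penalty lies in a range given up to unspecified constants. Gao et al. (2017) and Gao and Ma (2023) obtain optimal rates by refining a convex relaxation. Xu et al. (2026) analyze a stagewise method for whitened data, started at the largest sample cross-covariance. These results concern a particular solution or initial value, and they do not identify a critical penalty.

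We determine the critical penalty, including its constant. Put

$$a=(2\log q/n)^{1/2},\qquad b=(2\log p/n)^{1/2},$$

and for now let $\lambda_\alpha=\lambda_\beta$. First, the sum of the two lasso thresholds suffices for all covariance matrices, in finite samples. Second, under weak dependence the threshold is $(a^2+b^2)^{1/2}$, and our eigenvalue condition for this cannot be relaxed to any power of the dimension. Third, under a common equicorrelation $r\in(0,1)$ the threshold is $(1-r)^{1/2}(a+b)$. Thus, unlike in regression, a little correlation raises it. Finally, when signals are present, $a+b$ is the sharp level for excluding false fixed points.

Related problems have been studied elsewhere. Fan et al. (2018) treated the largest spurious correlation of one response with sparse combinations of predictors. Bhamidi et al. (2017) and Gamarnik and Li (2018) studied large and locally optimal submatrices of a matrix with independent Gaussian entries. Our lower bounds use submatrices of that kind. Loh and Wainwright (2015) showed that all stationary points of certain penalized problems are accurate under restricted strong convexity, which we do not assume. Other borrowed ideas are credited where they are used.

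Section 2 defines the threshold and bounds it in finite samples. Section 3 gives the sharp results, Section 4 gives examples, and Section 5 is a discussion. All proofs are in the supporting information.

## 2 | METHOD

### 2.1 | Formulation

Let $Y_i$ and $X_j$ denote columns of the data matrices. Write $u=\mathbf Y\alpha$, $v=\mathbf X\beta$ and $\hat\rho=\langle u,v\rangle$. A pair is *feasible* if $\|u\|_n=\|v\|_n=1$. On feasible pairs the objective in (1) equals $1-F$, where

$$F(\alpha,\beta)=\langle \mathbf Y\alpha,\mathbf X\beta\rangle-\lambda_\alpha\|\alpha\|_1-\lambda_\beta\|\beta\|_1 .$$

**Algorithm 1** (Mai and Zhang, 2019). From a feasible pair, repeat:

1. Minimize $\frac12\|u-\mathbf X\check\beta\|_n^2+\lambda_\beta\|\check\beta\|_1$, and set $\beta=\check\beta/\|\mathbf X\check\beta\|_n$.
2. Minimize $\frac12\|v-\mathbf Y\check\alpha\|_n^2+\lambda_\alpha\|\check\alpha\|_1$, and set $\alpha=\check\alpha/\|\mathbf Y\check\alpha\|_n$.

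A run *collapses* if one of the lassos returns zero, in which case nothing is selected. We call a feasible pair a *fixed point* if, for some $\mu,\nu\ge0$,

$$\mathbf Y^{\rm T}(v-\mu u)/n\in\lambda_\alpha\partial\|\alpha\|_1,\qquad \mathbf X^{\rm T}(u-\nu v)/n\in\lambda_\beta\partial\|\beta\|_1.\tag{2}$$

For $\mu,\nu>0$, this says that $\mu\alpha$ and $\nu\beta$ solve the two lassos. Zero is allowed so that all limits of the algorithm are covered. Multiplying (2) by $\alpha$ and $\beta$ gives

$$\hat\rho=\mu+\lambda_\alpha\|\alpha\|_1=\nu+\lambda_\beta\|\beta\|_1.\tag{3}$$

A fixed point is *proper* if $\mu,\nu>0$ and it is a local minimizer of (1). Our upper bounds exclude all fixed points, and our lower bounds construct proper ones.

**Lemma 1.** *A run that never collapses has a limit point, and all its limit points are fixed points. A run started with $F>0$ never collapses.*

Fix a ratio $\omega>0$, let $(\lambda_\alpha,\lambda_\beta)=(\lambda,\omega\lambda)$, and define

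$$\Lambda=\sup\{\lambda>0:\text{ a fixed point exists}\}.$$

This is the counterpart of the first knot of the lasso path. By Lemma 1, every run collapses when $\lambda>\Lambda$.

### 2.2 | A finite-sample calibration

In this subsection $\mathbf Y$ has independent $N(0,\Sigma_{YY})$ rows, and $\mathbf X$ is any matrix independent of $\mathbf Y$. Let $h\sim N(0,\Sigma_{YY}/n)$, and let $\xi$ be uniform on $\{\|\xi\|_n=1\}$ and independent of $\mathbf X$. For $a_0,b_0>0$, set

$$\epsilon=2\Pr(\|h\|_\infty>a_0)+2\Pr(\max_j|\langle X_j,\xi\rangle|>b_0).$$

Thus $a_0$ and $b_0$ are null thresholds for two separate lassos.

**Lemma 2.** *With probability at least $1-\epsilon$, for all $\alpha$ and $\beta$,*

$$\langle\mathbf Y\alpha,\mathbf X\beta\rangle\le a_0\|\alpha\|_1\|\mathbf X\beta\|_n+b_0\|\beta\|_1\|\mathbf Y\alpha\|_n.\tag{4}$$

This is a version of the Chevet–Gordon inequality (Gordon, 1985) in which both norms are sample norms.

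**Theorem 1.** *On the event (4), there is no fixed point whenever $a_0/\lambda_\alpha+b_0/\lambda_\beta<1$. In particular $\Lambda\le a_0+b_0/\omega$. For such tuning parameters,*

$$\theta=\frac{a_0b_0}{(\lambda_\alpha-a_0)(\lambda_\beta-b_0)}<1,$$

*and every run completes at most $1+\log_+(\max_i\|Y_i\|_n/\lambda_\alpha)/\log(1/\theta)$ iterations before collapsing.*

Suppose the variances of $\mathbf Y$ and the norms $\|X_j\|_n$ are at most one. By the Gaussian and spherical tail bounds, the failure probability is at most a prescribed $\epsilon$ if

$$a_0=\{2\log(8q/\epsilon)/n\}^{1/2},\qquad b_0=\{2\log(8p/\epsilon)/n\}^{1/2}.\tag{5}$$

Rejecting independence when some run survives is then a test of level $\epsilon$. It needs no permutations, allows any number of data-dependent initial values, and permits discrete $\mathbf X$.

## 3 | THEORIES

All limits are as $n\to\infty$, and "with high probability" means with probability tending to one. We use the following conditions.

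**(C1)** The rows of $(\mathbf Y,\mathbf X)$ are independent copies of a centered Gaussian vector with unit variances. Also $p,q\to\infty$, $\log(pq)=o(n)$, and $\log p/\log q$ has a limit in $(0,\infty)$.

**(C2)** The eigenvalues of $\Sigma_{YY}$ and $\Sigma_{XX}$ are at most $M$, where $\log M=o\{\log(pq)\}$.

**(C3)** The off-diagonal entries of $\Sigma_{YY}$ and $\Sigma_{XX}$ are bounded in absolute value by a constant $r_0<1$.

Conditions (C2) and (C3) hold whenever the eigenvalues are bounded away from zero and infinity.

**Theorem 2.** *Let $\mathbf X$ and $\mathbf Y$ be independent, and put $\Lambda^*=(a^2+b^2/\omega^2)^{1/2}$. Under (C1) and (C2), $\Lambda\le\{1+o_P(1)\}\Lambda^*$. If (C3) also holds, then for each fixed $t<1$ close enough to one, a proper fixed point exists at $\lambda=t\Lambda^*$ with high probability. In that case $\Lambda/\Lambda^*\to1$ in probability.*

Let $CS(r)$ be the correlation matrix with all off-diagonal entries equal to $r$.

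**Theorem 3.** *Let $\mathbf X$ and $\mathbf Y$ be independent and satisfy (C1), with $\Sigma_{YY}=CS(r_1)$ and $\Sigma_{XX}=CS(r_2)$ for fixed $r_1,r_2\in(0,1)$. Let $\omega=(r_2/r_1)^{1/2}$ and*

$$\Lambda^*=(1-r_1)^{1/2}a+(1-r_2)^{1/2}b/\omega.$$

*Then $\Lambda/\Lambda^*\to1$ in probability. For each fixed $t<1$ close enough to one, a proper fixed point exists at $\lambda=t\Lambda^*$ with high probability.*

The sum arises as follows. The selected $Y$ variables average to nearly their common factor, while their individual parts are selected for chance correlation with the factor of $\mathbf X$. The selected $X$ variables do the same in reverse, and the two effects add.

Letting $r_1,r_2\downarrow0$ with a fixed ratio, and using Theorem 1, gives the worst case.

**Corollary 1.** *Under (C1) and independence, $\Lambda\le\{1+o_P(1)\}(a+b/\omega)$ for all covariance matrices. For every $\omega>0$ and $t<1$, there are covariance matrices for which $\Lambda>t(a+b/\omega)$ with high probability.*

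For $p=q$ and $\omega=1$, the threshold in Theorem 2 is $2(\log p/n)^{1/2}$. The next result shows that (C2) cannot be weakened to polynomial growth.

**Theorem 4.** *Let $p=q\to\infty$, $\log p=o(n)$, $\omega=1$ and $\gamma\in(0,1)$. There are independent $\mathbf X$ and $\mathbf Y$ satisfying (C1) and (C3), with all covariance eigenvalues at most $p^\gamma$, such that*

$$\Lambda\ge\{2-o_P(1)\}\{(1+\gamma)\log p/n\}^{1/2}.$$

We now allow signals, using the model of Mai and Zhang (2019).

**(C4)** $\Sigma_{YX}=\Sigma_{YY}\mathbf A\mathbf R\mathbf B^{\rm T}\Sigma_{XX}$, where $\mathbf A=(\alpha_1^*,\dots,\alpha_K^*)$ and $\mathbf B=(\beta_1^*,\dots,\beta_K^*)$ satisfy $\mathbf A^{\rm T}\Sigma_{YY}\mathbf A=\mathbf B^{\rm T}\Sigma_{XX}\mathbf B=\mathbf I$. The matrix $\mathbf R={\rm diag}(\rho_1,\dots,\rho_K)$ is fixed, with $\rho_1>\dots>\rho_K>0$. With $\tau_0=\max_k\{\|\alpha_k^*\|_1,\|\beta_k^*\|_1\}$, we have $\tau_0^4\log(pq)/n\to0$.

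The last requirement is the one under which their error bound vanishes. No eigenvalue condition is imposed.

**Theorem 5.** *Assume (C1) and (C4), and let $\lambda=t(a+b/\omega)$ for a fixed $t>1$. There is a sequence $\delta_n\to0$ such that the following hold with high probability.*

1. *For every fixed point there is an index $k$ such that, after a joint change of sign,*
$$(\alpha-\alpha_k^*)^{\rm T}\Sigma_{YY}(\alpha-\alpha_k^*)+(\beta-\beta_k^*)^{\rm T}\Sigma_{XX}(\beta-\beta_k^*)\le\delta_n.$$
2. *The run started at the two variables maximizing $|\langle Y_i,X_j\rangle|$, signed to be positively correlated, never collapses.*

*Conversely, there are values $t<1$ arbitrarily close to one, and models satisfying (C1) and (C4), in which a proper fixed point with population correlation zero exists with high probability.*

So above the threshold, the initial value can affect which canonical pair is found, or whether one is found, but it cannot produce a false pair.

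## 4 | EXAMPLES

Take $p=q$ and $\omega=1$, as in the simulations of Mai and Zhang (2019). Table 1 evaluates Theorems 2 and 3.

**TABLE 1** Limiting null thresholds under $CS(r)$, in units of $(2\log p/n)^{1/2}$. The entries are computed from the formulas, not simulated.

| $r$ | 0 | 0.01 | 0.1 | 0.5 | 0.8 |
|---|---|---|---|---|---|
| One lasso | 1.000 | 0.995 | 0.949 | 0.707 | 0.447 |
| SCCA | 1.414 | 1.990 | 1.897 | 1.414 | 0.894 |

The marginal covariances of their Models 1–7 satisfy (C2) and (C3), and so give $\sqrt2$. Their Model 8 uses $CS(0.5)$, which is the only positive equicorrelation with that same value.

By a union bound, every sample cross-covariance under independence is at most $\{\sqrt2+o_P(1)\}a$ in absolute value. Hence, for $0<r<1/2$, SCCA has proper fixed points at penalties that exceed every entry of $\mathbf Y^{\rm T}\mathbf X/n$.

For a finite-sample example, let $n=500$, $p=q=1000$ and $\epsilon=0.05$. Then (5) shows that any $\lambda>0.438$ is valid. At $\lambda=0.5$, on the event (4), no run completes three iterations if $\max_i\|Y_i\|_n\le1.2$.

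## 5 | DISCUSSION

The null threshold of SCCA combines those of its two lassos in a way that depends on the covariances. They add in squares under weak dependence and add linearly in the worst case. The factor structure responsible for the worst case can be arbitrarily weak.

Our lower bounds are asymptotic existence results. The fixed points we construct may have large supports, so the limits may be approached slowly, and we do not claim that a standard initial value finds them. We have treated only the first pair, without deflation. We do not know whether the bound in Theorem 4 is the exact worst case for eigenvalues of order $p^\gamma$, although it agrees with our results at both ends of the range of $\gamma$.

## REFERENCES

Bhamidi, S., Dey, P. S., and Nobel, A. B. (2017). Energy landscape for large average submatrix detection problems in Gaussian random matrices. *Probability Theory and Related Fields* 168, 919–983.

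Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Fan, J., Shao, Q.-M., and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *The Annals of Statistics* 46, 989–1017.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics* 81, 171–175.

Gamarnik, D. and Li, Q. (2018). Finding a large submatrix of a Gaussian random matrix. *The Annals of Statistics* 46, 2511–2561.

Gao, C., Ma, Z., and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *The Annals of Statistics* 45, 2074–2101.

Gao, S. and Ma, Z. (2023). Sparse GCA and thresholded gradient descent. *Journal of Machine Learning Research* 24.

Giacobino, C., Sardy, S., Diaz-Rodriguez, J., and Hengartner, N. (2017). Quantile universal threshold. *Electronic Journal of Statistics* 11, 4701–4722.

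Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50, 265–289.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 167–172.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* 16, 559–616.

Mai, Q. and Zhang, X. (2019). An iterative penalized least squares approach to sparse canonical correlation analysis. *Biometrics* 75, 734–744.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Am. Statist. Assoc.* 62, 626–633.

Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. In *Conference on Learning Theory*, pages 1683–1709.

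Xu, M., Wang, J., and Eldar, Y. C. (2026). Beyond the flat-spike: Adaptive sparse CCA for decaying and unbalanced signals. arXiv:2604.16435.

Yoon, G., Carroll, R. J., and Gaynanova, I. (2020). Sparse semiparametric canonical correlation analysis for data of mixed types. *Biometrika* 107, 609–625.

## SUPPORTING INFORMATION

Put $\ell=\log(pq)$, $\kappa=(2\ell/n)^{1/2}$, $\bar a=\lim a/\kappa$ and $\bar b=\lim b/\kappa$. The letter $C$ denotes constants that may change between lines. Under (C1), Bernstein's inequality shows that with high probability all sample covariances are within $C\kappa$ of their population values. We use this fact without further comment.

### Web Appendix A | Proofs for Section 2

**Proof of Lemma 1.** Suppose a lasso solution $\check\beta$ is nonzero. Then $\nu=\|\mathbf X\check\beta\|_n>0$, and $\beta=\check\beta/\nu$ satisfies the second relation in (2). For a feasible pair, that relation is the Karush–Kuhn–Tucker condition for maximizing the concave function $F(\alpha,\cdot)$ over $\{\|\mathbf X\beta\|_n\le1\}$. The same holds for the other step.

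Hence $F$ increases along a run to a limit $F^*$. The iterates $(\alpha^m,\beta^m)$ are bounded, because the computation in (3) gives $\lambda_\alpha\|\alpha^m\|_1\le1$ and $\lambda_\beta\|\beta^m\|_1\le1$. Whenever $\|\mathbf Y\alpha'\|_n\le 1$ and $\|\mathbf X\beta'\|_n\le1$, we have $F(\alpha',\beta^m)\le F^*$ and $F(\alpha^m,\beta')\le F^*$. A limit point is feasible and has value $F^*$, so it maximizes $F$ in each argument. This gives (2).

If step 1 returns zero, then $\|\mathbf X^{\rm T}u/n\|_\infty\le\lambda_\beta$, so $F(\alpha,\cdot)\le0$. Step 2 is symmetric. Neither can occur once $F>0$. ∎

**Proof of Lemma 2.** We use the following theorem of Gordon (1985). Let $(\mathcal P_{ij})$ and $(\mathcal Q_{ij})$ be finite centered Gaussian arrays. Suppose their covariances agree within each row $i$, and those of $\mathcal P$ are at least those of $\mathcal Q$ across different rows. Then, for all $t_{ij}$,

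$$\Pr(\cap_i\cup_j\{\mathcal P_{ij}\ge t_{ij}\})\ge\Pr(\cap_i\cup_j\{\mathcal Q_{ij}\ge t_{ij}\}).$$

It suffices to treat fixed $\mathbf X$ and then average. Write $\mathbf Y=\mathbf G\Sigma_{YY}^{1/2}$. Let $\mathbf G$, $g_0\in\mathbb R$, $g_1\in\mathbb R^n$ and $g_2\in\mathbb R^q$ have independent standard normal entries. Index the rows by $(\alpha,\beta)$, and the entries of a row by $z$ in

$$\mathcal Z_\beta=\{z:\|z\|_n\le b_0\|\beta\|_1,\ \|z-\mathbf X\beta\|_n\le\|\mathbf X\beta\|_n\}.$$

With $w=\Sigma_{YY}^{1/2}\alpha$ and $y=z-\mathbf X\beta$, define

$$\mathcal P=y^{\rm T}\mathbf Gw+g_0\|y\|_2\|w\|_2,\qquad\mathcal Q=\|w\|_2\,g_1^{\rm T}y+\|y\|_2\,g_2^{\rm T}w.$$

The covariance of $\mathcal P$ minus that of $\mathcal Q$ is

$$(\|y\|_2\|y'\|_2-y^{\rm T}y')(\|w\|_2\|w'\|_2-w^{\rm T}w').$$

This is nonnegative, and it vanishes within a row. We use the thresholds $-na_0\|\alpha\|_1\|\mathbf X\beta\|_n$.

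Set $\xi=g_1/\|g_1\|_n$ and $h=\Sigma_{YY}^{1/2}g_2/\sqrt n$. With probability at least $1-\epsilon/2$, we have $\|h\|_\infty\le a_0$ and $\max_j|\langle X_j,\xi\rangle|\le b_0$. In that case $z=\langle\mathbf X\beta,\xi\rangle\xi$ lies in $\mathcal Z_\beta$ and makes $g_1^{\rm T}y=0$. So $\mathcal Q$ reaches its threshold in every row.

Take finitely many rows. Apply Gordon's theorem to increasingly fine finite subsets of the $\mathcal Z_\beta$, with thresholds lowered by an arbitrarily small amount. By compactness, $\mathcal P$ reaches its threshold in all these rows with probability at least $1-\epsilon/2$. If also $g_0\le0$, then each row has a $z\in\mathcal Z_\beta$ with

$$\langle\mathbf X\beta-z,\mathbf Y\alpha\rangle\le a_0\|\alpha\|_1\|\mathbf X\beta\|_n,$$

which implies (4) for that row. As in Thrampoulidis et al. (2015), independence of $g_0$ and $\mathbf G$ now bounds the probability that (4) fails in one of these rows by $\epsilon$. Passing to a countable dense set of rows finishes the proof. ∎

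**Proof of Theorem 1.** At a fixed point, (3) and (4) give $0<\hat\rho\le(a_0/\lambda_\alpha+b_0/\lambda_\beta)\hat\rho$, which is impossible.

The hypothesis implies $\lambda_\alpha>a_0$, $\lambda_\beta>b_0$ and $\theta<1$. After step 1,

$$\lambda_\beta\|\beta\|_1\le\langle u,v\rangle\le a_0\|\alpha\|_1+b_0\|\beta\|_1,$$

so $\|\beta\|_1\le a_0\|\alpha\|_1/(\lambda_\beta-b_0)$. Step 2 is symmetric, and therefore $\|\alpha^{m+1}\|_1\le\theta\|\alpha^m\|_1$. After $m\ge1$ completed iterations,

$$1/\max_i\|Y_i\|_n\le\|\alpha^m\|_1\le\theta^{m-1}/\lambda_\alpha.$$

This gives the bound on $m$. ∎

### Web Appendix B | The upper bound in Theorem 2

We show that every support lies in a small set determined by a weakly correlated part of it. The idea follows the container method of Kleitman and Winston (1982).

**Lemma 3.** *Let $\Gamma$ be a correlation matrix with eigenvalues at most $M$. Let $\alpha\neq0$ and $0<\delta<1/2$. There is a vector $w$, equal to ${\rm sign}(\alpha)$ on some $k\ge1$ coordinates of ${\rm supp}(\alpha)$ and zero elsewhere, such that $w^{\rm T}\Gamma w\le(1+2\delta)k$ and*

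$${\rm supp}(\alpha)\subset\mathcal C(w):={\rm supp}(w)\cup\{i:|(\Gamma w)_i|>\delta\},\qquad|\mathcal C(w)|\le3Mk/\delta^2.$$

*Proof.* A single coordinate satisfies the bound on $w^{\rm T}\Gamma w$. Take a maximal set of coordinates satisfying it. For any other $i\in{\rm supp}(\alpha)$, maximality gives $2\,{\rm sign}(\alpha_i)(\Gamma w)_i+1>1+2\delta$. The size bound follows from $\|\Gamma w\|_2^2\le Mw^{\rm T}\Gamma w\le2Mk$. ∎

Fix $t>1$ and put $\lambda_0=t\Lambda^*$. Choose $\delta\in(0,1/2)$ so that

$$c_\delta:=\frac{(1-\delta)^3}{(1+\delta)^2(1+2\delta)}>t^{-2}.$$

Suppose that all columns have $\|\cdot\|_n\le2$ and that a fixed point exists for some $\lambda\ge\lambda_0$. Apply Lemma 3 to $\alpha$ and $\beta$, obtaining $w$ and $w'$ with $k_1$ and $k_2$ nonzero entries. Define

$$D=\max(k_1\lambda_0^2,\ k_2\omega^2\lambda_0^2,\ \hat\rho^2),\qquad N=\lceil nD/2\rceil.$$

Then $N\ge\log q$ and

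$$k_1\log q+k_2\log p=n(k_1a^2+k_2b^2)/2\le N/t^2.\tag{6}$$

By the definition of $D$ and (3), each of $k_1$, $k_2$, $\|\alpha\|_1^2$ and $\|\beta\|_1^2$ is at most $CN/\ell$. So there is an integer $d=d(N)\le CN/\ell$ for which all four are at most $\delta d/4$.

*Step 1: reduction to few variables.* We use Maurey's sampling argument (Pisier, 1981). Draw $d$ independent indices with probabilities $|\alpha_i|/\|\alpha\|_1$. Let $\tilde u$ be the average of the corresponding vectors $\|\alpha\|_1{\rm sign}(\alpha_i)Y_i$. Then $E\tilde u=u$ and $E\|\tilde u\|_n^2\le1+\delta$.

Let $P$ be the orthogonal projection onto the span of $\mathbf Yw$ and the sampled columns. Every $x$ in this span satisfies $\|Pv\|_n^2\ge2\langle x,v\rangle-\|x\|_n^2$. There are three cases.

- Suppose $D=k_1\lambda_0^2$, and put $H=\|\mathbf Yw\|_n^2/k_1$. By (2), $\langle\mathbf Yw,v-\mu u\rangle=\lambda k_1$. Take $x=\mu\tilde u+(\lambda/H)\mathbf Yw$. Since $\hat\rho\ge\mu\ge0$,
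$$E\|Pv\|_n^2\ge2\mu\hat\rho-(1+\delta)\mu^2+\lambda^2k_1/H\ge D/H.$$
- Suppose $D=\hat\rho^2$, and put $H=1$. Taking $x=\hat\rho\tilde u/(1+\delta)$ gives $E\|Pv\|_n^2\ge D/(1+\delta)$.
- The case $D=k_2\omega^2\lambda_0^2$ is the first case with $\mathbf X$ and $\mathbf Y$ exchanged, so we need not treat it separately.

Fix a draw for which $H\|Pv\|_n^2\ge D/(1+\delta)$, and sample $\tilde v$ from $\beta$ in the same way. We have $E\|P\tilde v\|_n^2\ge\|Pv\|_n^2$ and $E\|\tilde v\|_n^2\le1+\delta$. So some nonzero draw satisfies $\|P\tilde v\|_n^2/\|\tilde v\|_n^2\ge\|Pv\|_n^2/(1+\delta)$.

The unit sphere in the span of the sampled $X$ columns has a $\delta$-net of size at most $(3/\delta)^d$, chosen using only those columns. Some point $v_0$ of the net satisfies

$$\tfrac n2H\|Pv_0\|_n^2\ge\frac{(1-\delta)^2}{(1+\delta)^2}(N-1).\tag{7}$$

*Step 2: counting.* For a given $N$, (6) allows at most $d^24^de^{N/t^2}$ pairs $(w,w')$. By Lemma 3, each sampled set then has at most $(3eM/\delta^2)^d$ possibilities. Including the net, there are at most $\exp[\{t^{-2}+o(1)\}N]$ choices. Here we used (C2), and the $o(1)$ is uniform in $N$.

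*Step 3: the probability of one choice.* Fix a choice and condition on $\mathbf X$. The rank $r\le d+1$ of $P$ is almost surely constant. The law of $\mathbf Y$ is invariant under rotations of $\mathbb R^n$. Hence $\|Pv_0\|_n^2$ is independent of $\mathbf Y^{\rm T}\mathbf Y$ and has the ${\rm Beta}\{r/2,(n-r)/2\}$ law, read as the constant one if $r=n$.

The product of such a variable with an independent $\chi^2_n$ variable is $\chi^2_r$. In the first case, $nH$ is a $\chi_n^2$ variable times $w^{\rm T}\Sigma_{YY}w/k_1\le1+2\delta$. Therefore

$$E\exp\left\{\frac{1-\delta}{1+2\delta}\cdot\frac n2H\|Pv_0\|_n^2\right\}\le\delta^{-(d+1)/2}.$$

When $H=1$, the same bound follows from Jensen's inequality, because $n=E\chi_n^2$.

By Markov's inequality, (7) has probability at most $\exp[-\{c_\delta-o(1)\}N]$. The sum over all choices and all $N\ge\log q$ tends to zero. Hence $\Lambda\le t\Lambda^*$ with high probability. ∎

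### Web Appendix C | Constructing fixed points

Let $\mathbf Z\in\mathbb R^{n\times q}$ and $\mathbf W\in\mathbb R^{n\times p}$ be independent and satisfy (C1), with correlation matrices $\Gamma$ and $\Gamma'$. Consider

$$Y_i=c_1f+s_1Z_i,\qquad X_j=c_2g+s_2W_j,\qquad c_1^2+s_1^2=c_2^2+s_2^2=1,$$

in two cases.

- **Case I.** Here $s_1=s_2=1$, and $\Gamma,\Gamma'$ satisfy (C2) and (C3). We set $a_1=b_1=\rho_0=0$ and delete every term involving $f$ or $g$.
- **Case II.** Here $c_1,c_2,s_1,s_2>0$, and $\Gamma,\Gamma'$ are identity matrices. The vectors $f,g$ are nonrandom, with $\|f\|_n,\|g\|_n\to1$ and $\langle f,g\rangle/\kappa\to\rho_0\ge0$. We fix $a_1\in(0,\bar a)$ and $b_1\in(0,\bar b)$.

Fix positive integers $k_1,k_2$, and define $m>0$ by

$$k_1k_2m^2=k_1(\bar a^2-a_1^2)+k_2(\bar b^2-b_1^2).\tag{8}$$

**Lemma 4.** *With high probability there are sets $S,T$ of sizes $k_1,k_2$ with the following properties.*

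*(i) We have $\Gamma_{SS}=\mathbf I+o(1)$, $\Gamma'_{TT}=\mathbf I+o(1)$ and, for $i\in S$ and $j\in T$,*

$$\langle Z_i,g\rangle=a_1\kappa+o(\kappa),\quad\langle f,W_j\rangle=b_1\kappa+o(\kappa),\quad\langle Z_i,W_j\rangle=m\kappa+o(\kappa).\tag{9}$$

*(ii) Uniformly over $h\notin S$, one of two alternatives holds. The first is*

$$\langle Z_h,g\rangle^2+\sum_{j\in T}\langle Z_h,W_j\rangle^2\le\{\bar a^2+o(1)\}\kappa^2.\tag{10}$$

*The second is needed only in Case I: for some $i\in S$, we have $\langle Z_h,W_j\rangle=\Gamma_{hi}m\kappa+o(\kappa)$ for all $j\in T$, and $\Gamma_{hi'}=o(1)$ for all other $i'\in S$.*

*(iii) The analogue of (ii) holds for the indices outside $T$.*

*Proof. Step 1: separated indices.* Call distinct $h,i$ neighbors if $|\Gamma_{hi}|>1/\ell$. Since $\sum_h\Gamma_{hi}^2\le M$, each index has at most $M\ell^2=e^{o(\ell)}$ neighbors. Greedy selection gives a set $\mathcal I$ of $qe^{-o(\ell)}$ indices, no two of which are neighbors or share a neighbor. Choose $\mathcal J$ likewise for $\Gamma'$. We consider only $S\subset\mathcal I$ and $T\subset\mathcal J$.

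With high probability, the Gram matrix of $g$ and $(W_j)_{j\in\mathcal J}$ is entrywise $\mathbf I+o(1)$. Call this event $\mathcal E$.

*Step 2: existence.* We combine a second moment bound with concentration, as in Frieze (1990). Put $\eta=\ell^{-1/4}$. Let $\mathcal J'$ consist of the $j\in\mathcal J$ with $|\langle f,W_j\rangle-b_1\kappa|\le\eta\kappa$, and let $\mathcal J'=\mathcal J$ in Case I. In Case II its size is binomial. In both cases, with high probability,

$$|\mathcal J'|=\exp[\{\bar b^2-b_1^2+o(1)\}\ell].$$

Condition on a $\mathbf W$ for which this and $\mathcal E$ hold. Any bounded collection of the entries $\langle Z_i,g\rangle$ and $\langle Z_i,W_j\rangle$ is Gaussian with covariance $\{\mathbf I+o(1)\}/n$. By its density, such a collection lies within $\eta\kappa$ of targets $x_r\kappa$ with probability $\exp[-\{\sum_rx_r^2+o(1)\}\ell]$.

Let $N$ count the pairs $(S,T)$ with $T\subset\mathcal J'$ whose entries are all within $\eta\kappa$ of the targets in (9). By (8), $EN=e^{o(\ell)}$. Pairs of configurations sharing $x$ indices of $S$ and $y$ indices of $T$ contribute at most

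$$\exp[-\{x(\bar a^2-a_1^2)+y(\bar b^2-b_1^2)-xym^2-o(1)\}\ell]$$

to $EN^2$. Apart from the $o(1)$, the expression in braces is affine in each of $x$ and $y$. It is nonnegative at the four corners of $[0,k_1]\times[0,k_2]$, and hence throughout. So $\Pr(N\ge1)\ge(EN)^2/EN^2\ge e^{-o(\ell)}$.

Let $H$ be the minimum, over these $(S,T)$, of the largest deviation of an entry involving $\mathbf Z$ from its target. As a function of the standard normal variables generating $\mathbf Z$, it is $2n^{-1/2}$-Lipschitz. Gaussian concentration gives

$$e^{-o(\ell)}\le\Pr(H\le\eta\kappa)\le\exp\{-n(EH-\eta\kappa)_+^2/8\}.$$

Thus $EH=o(\kappa)$. By Markov's inequality, with high probability some pair satisfies (9) with a nonrandom tolerance $o(\kappa)$. Call any pair within that tolerance a *match*.

*Step 3: the other variables.* Fix $S$, $T$ and $h\notin S$. Write $Z_h=\mathbf Z_S\phi+\sigma Z^\circ$, where $\phi=\Gamma_{SS}^{-1}\Gamma_{Sh}$, $0\le\sigma\le1$, and $Z^\circ$ is standard normal and independent of $(\mathbf Z_S,\mathbf W)$. Let $Q$ be the sum of squares of all entries in (9). Let $Q^\circ$ be the left side of (10) with $Z^\circ$ in place of $Z_h$.

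The sum $n\sum_{j\in T}\langle f,W_j\rangle^2$ is $1+o(1)$ times a chi-squared variable. Given $\mathbf W\in\mathcal E$, the rest of $n(Q+Q^\circ)$ is at most $1+o(1)$ times a chi-squared variable. The degrees of freedom are bounded. So, for fixed $x>0$,

$$\Pr(\mathcal E,\ Q+Q^\circ\ge x\kappa^2)\le e^{-\{x-o(1)\}\ell}.$$

By (8), a match has $Q=\{k_1\bar a^2+k_2\bar b^2+o(1)\}\kappa^2$. The number of pairs $(S,T)$ is at most $\exp[\{k_1\bar a^2+k_2\bar b^2+o(1)\}\ell]$. There are at most $e^{\{\bar a^2+o(1)\}\ell}$ choices of $h$, of which $e^{o(\ell)}$ have a neighbor in $S$.

By a union bound, for each fixed $\delta>0$ the following holds with high probability for all matches: $Q^\circ\le(\bar a^2+\delta)\kappa^2$ for every $h$, and $Q^\circ\le\delta\kappa^2$ for every $h$ with a neighbor in $S$. Let $\delta\to0$ slowly.

If $h$ has no neighbor in $S$, then $\phi=o(1)$ and (10) follows. Otherwise it has exactly one neighbor $i\in S$. Then $\phi_i=\Gamma_{hi}+o(1)$ and the other entries of $\phi$ are $o(1)$, which gives the second alternative. Exchanging the two sides in this step proves (iii). ∎

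Now suppose $\lambda_\alpha/\kappa\to\lambda_1>0$ and $\lambda_\beta/\kappa\to\lambda_2>0$. Define

$$\tau_1=(c_1^2+s_1^2/k_1)^{-1/2},\qquad\tau_2=(c_2^2+s_2^2/k_2)^{-1/2},$$

$$\psi=c_1c_2\rho_0+s_1c_2a_1+c_1s_2b_1+s_1s_2m,$$

$$\bar\mu=\tau_1(\psi\tau_2-\lambda_1),\qquad\bar\nu=\tau_2(\psi\tau_1-\lambda_2).$$

**Lemma 5.** *Suppose $\bar\mu,\bar\nu>0$. With high probability there is a feasible pair, supported on the sets $S,T$ of Lemma 4, that satisfies (2) in the coordinates of $S$ and $T$ and has*

$$\alpha_i\to\tau_1/k_1,\quad\beta_j\to\tau_2/k_2,\quad\mu/\kappa\to\bar\mu,\quad\nu/\kappa\to\bar\nu .$$

*It is a proper fixed point if*

$$\max_{h\notin S}|\langle Y_h,v-\mu u\rangle|<\lambda_\alpha,\qquad\max_{h\notin T}|\langle X_h,u-\nu v\rangle|<\lambda_\beta.\tag{11}$$

*Proof.* Let $\Phi(\alpha,\beta)=F(\alpha/\|\mathbf Y\alpha\|_n,\beta/\|\mathbf X\beta\|_n)$. By (9), $\langle Y_i,X_j\rangle/\kappa\to\psi$ on $S\times T$. For probability vectors $\alpha$ on $S$ and $\beta$ on $T$, the function $\Phi/\kappa$ therefore converges uniformly to

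$$\psi xy-\lambda_1x-\lambda_2y,\qquad x=(c_1^2+s_1^2\|\alpha\|_2^2)^{-1/2},\quad y=(c_2^2+s_2^2\|\beta\|_2^2)^{-1/2}.$$

Uniform weights uniquely maximize $x$ and $y$, with values $\tau_1$ and $\tau_2$. Near these values the limit is strictly increasing in $x$ and $y$, because $\bar\mu,\bar\nu>0$. So uniform weights are a strict local maximizer of the limit. Hence the restriction of $\Phi$ has local maximizers converging to them. Rescale these to be feasible.

At a feasible pair with $\alpha_i\ne0$, and with $\mu$ defined by (3),

$$\partial\Phi/\partial\alpha_i=\langle Y_i,v-\mu u\rangle-\lambda_\alpha{\rm sign}(\alpha_i).$$

This and its analogue for $\beta$ give (2) on $S$ and $T$. The limits of $\mu/\kappa$ and $\nu/\kappa$ follow from (3).

If (11) holds, then (2) holds in all coordinates. By continuity, near our pair the derivative in any nonzero coordinate outside $S$ or $T$ has the opposite sign to that coordinate. Setting those coordinates to zero increases $\Phi$. So the pair is a local maximizer of $\Phi$ without the support restriction. ∎

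### Web Appendix D | Completing the proofs of Theorems 2–4

In the first two proofs we check only the first inequality in (11), since the second is symmetric.

**Lower bound in Theorem 2.** Use Case I with $\lambda_1=t(\bar a^2+\bar b^2/\omega^2)^{1/2}$ and $\lambda_2=\omega\lambda_1$. Take $t<1$ large enough that $\lambda_1>\bar a$ and $\lambda_2>\bar b$. If $k_2/k_1$ is close enough to $\omega^{-2}$, then (8) gives

$$k_2m^2=\bar a^2+(k_2/k_1)\bar b^2>\lambda_1^2,\qquad k_1m^2=(k_1/k_2)\bar a^2+\bar b^2>\lambda_2^2.$$

These inequalities say that $\bar\mu,\bar\nu>0$.

Suppose $h$ has no neighbor in $S$. Then (10) holds and $\langle Y_h,u\rangle=o(1)$. Since $\|\beta\|_2\to1$, we get $|\langle Y_h,v-\mu u\rangle|\le\{\bar a+o(1)\}\kappa$. If instead $h$ has the neighbor $i\in S$, then

$$\langle Y_h,v-\mu u\rangle/\kappa=\Gamma_{hi}(m\sqrt{k_2}-\bar\mu/\sqrt{k_1})+o(1)=\Gamma_{hi}\lambda_1+o(1).$$

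Because $\bar a<\lambda_1$ and $|\Gamma_{hi}|\le r_0<1$, condition (11) holds. ∎

**Lemma 6.** *In Case II, put $\sigma_1=s_1/c_1$, $\sigma_2=s_2/c_2$ and $L^*=\rho_0+\sigma_1\bar a+\sigma_2\bar b$. For each $L<L^*$ close enough to $L^*$, a proper fixed point exists with high probability when $\lambda_1=c_1L$ and $\lambda_2=c_2L$.*

*Proof.* Take $k_1=k_2=k$, $a_1=c_2\tau_2\bar a$ and $b_1=c_1\tau_1\bar b$. Since $1-c_i^2\tau_i^2=s_i^2\tau_i^2/k$, equation (8) gives

$$m=D_k/k,\qquad D_k=(\bar a^2s_2^2\tau_2^2+\bar b^2s_1^2\tau_1^2)^{1/2}.$$

As $k\to\infty$, we have $\tau_i\to1/c_i$ and $D_k\to D=(\bar a^2\sigma_2^2+\bar b^2\sigma_1^2)^{1/2}$. Both $\bar\mu$ and $\bar\nu$ tend to $L^*-L>0$. So Lemma 5 applies for every large fixed $k$.

For $i\in S$, the quantity $\langle Z_i,v-\mu u\rangle/\kappa$ converges as $n\to\infty$ to

$$\zeta=\tau_2(c_2a_1+s_2m)-\frac{\bar\mu s_1\tau_1}{k}=\bar a+\frac{s_2\tau_2(D_k-\bar as_2\tau_2)-\bar\mu s_1\tau_1}{k}.$$

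As $k\to\infty$, the last numerator tends to $\sigma_2(D-\bar a\sigma_2)-\sigma_1(L^*-L)$. Since $D>\bar a\sigma_2$, this is positive for $L$ close to $L^*$. Such $L$ also satisfy $L>\sigma_1\bar a$, that is, $\lambda_1>s_1\bar a$. We can therefore fix $k$ so that

$$\zeta>\bar a,\qquad s_1(\zeta+\bar a)<2\lambda_1,\tag{12}$$

and so that the symmetric inequalities hold.

For $h\notin S$ and $i\in S$,

$$\langle Y_h,v-\mu u\rangle=\lambda_\alpha+s_1\langle Z_h-Z_i,v-\mu u\rangle.$$

The coefficients of $v$ on $g$ and $(W_j)_{j\in T}$ have Euclidean norm tending to one. So (10) gives $|\langle Z_h,v\rangle|\le\{\bar a+o(1)\}\kappa$, while $\langle Z_h,u\rangle=o(1)$. Up to a uniform $o(1)$, it follows that

$$\lambda_1-s_1(\zeta+\bar a)\le\langle Y_h,v-\mu u\rangle/\kappa\le\lambda_1-s_1(\zeta-\bar a).$$

Now (12) implies (11). ∎

**Proof of Theorem 3.** A $N\{0,CS(r_1)/n\}$ vector has maximum absolute entry at most $\{(1-r_1)^{1/2}+o_P(1)\}a$. The vector $(\langle X_j,\xi\rangle)_j$ has law $N\{0,CS(r_2)/n\}$ and satisfies the analogous bound. Theorem 1 gives $\Lambda\le\{1+o_P(1)\}\Lambda^*$.

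For the lower bound, represent the data as in Case II with $c_i^2=r_i$ and independent standard normal vectors $f,g$. Condition on $f$ and $g$. With high probability they meet the requirements of Case II with $\rho_0=0$. Since $\omega=c_2/c_1$ and $\Lambda^*/\kappa\to c_1L^*$, Lemma 6 applies. ∎

**Proof of Theorem 4.** On each side, form as many independent blocks of size $\lfloor p^\gamma\rfloor$ as possible, and let any remaining variables be independent. Give each block the correlation matrix $CS(c^2)$, generated by its own standard normal factor, where

$$c^2=(1-\gamma)/(1+\gamma),\qquad s^2=1-c^2.$$

The eigenvalues are at most $p^\gamma$.

Apply Lemma 4, Case I, with $k_1=k_2=1$ to the two matrices of factors. With high probability some pair of blocks has factors satisfying

$$\langle f,g\rangle=\{1+o(1)\}\{2(1-\gamma)\}^{1/2}a.\tag{13}$$

Condition on the factors and apply Lemma 6 to these two blocks alone. Their universal thresholds are $\{1+o(1)\}\gamma^{1/2}a$. So, for fixed $t<1$ close to one, the two-block problem has with high probability a proper fixed point at

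$$\lambda=t\left[c\{2(1-\gamma)\}^{1/2}+2s\gamma^{1/2}\right]a=t\{2(1+\gamma)\}^{1/2}a.$$

We may assume $\lambda>5a/4$.

It remains to restore the other variables. For every pair of blocks, select a proper fixed point of its two-block problem, if one exists, as a measurable function of those blocks. By (3), the residuals $v-\mu u$ and $u-\nu v$ have $\|\cdot\|_n\le1$. All other variables are independent of the two blocks and their factors. Conditionally on these, the chance that some outside variable has absolute inner product above $5a/4$ with its residual is at most $4p^{-1/2}$.

A given pair of blocks satisfies (13) with probability at most $p^{-2(1-\gamma)+o(1)}$, and there are $p^{2(1-\gamma)+o(1)}$ pairs. So with high probability no pair satisfying (13) has such an outside variable. The last paragraph of the proof of Lemma 5 then shows that our fixed point is proper for the full problem. Letting $t\uparrow1$ finishes the proof. ∎

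### Web Appendix E | Proof of Theorem 5

Let $\mathbf U=\mathbf Y\mathbf A$ and $\mathbf V=\mathbf X\mathbf B$, and let $P_U,P_V$ project onto their column spaces. By (C4), the matrix $\mathbf E=\mathbf Y-\mathbf U\mathbf A^{\rm T}\Sigma_{YY}$ is independent of $(\mathbf X,\mathbf U)$. Its rows are independent Gaussian vectors with variances at most one, and $(\mathbf I-P_U)\mathbf Y=(\mathbf I-P_U)\mathbf E$.

Condition on $(\mathbf X,\mathbf U)$. Apply Lemma 2 in the $(n-K)$-dimensional orthogonal complement of the columns of $\mathbf U$, with $\epsilon\to0$ slowly. With high probability, every feasible pair satisfies

$$\langle(\mathbf I-P_U)u,v\rangle\le\{1+o(1)\}(a\|\alpha\|_1+b\|\beta\|_1).\tag{14}$$

The same conditioning shows that all entries of $\mathbf V^{\rm T}(\mathbf I-P_U)\mathbf Y/n$ are $O(\kappa)$. The symmetric statements also hold. Moreover, $\mathbf U^{\rm T}\mathbf U/n$ and $\mathbf V^{\rm T}\mathbf V/n$ equal $\mathbf I+O(\kappa)$, and $\mathbf U^{\rm T}\mathbf V/n=\mathbf R+O(\kappa)$. We work on these events. Note that $\tau_0\ge1$.

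Take any fixed point. Write $u=\mathbf Ux+e$ and $v=\mathbf Vy+e'$, where $e=(\mathbf I-P_U)u$ and $e'=(\mathbf I-P_V)v$. Put

$$z=\|(x,y)\|_2\le2,\qquad L=\max(\lambda_\alpha\|\alpha\|_1,\lambda_\beta\|\beta\|_1).$$

By the choice of $\lambda$, the right side of (14) is at most $cL$ for a constant $c<1$. Since $e=\mathbf Y(\alpha-\mathbf Ax)$, multiplying (2) by $\alpha-\mathbf Ax$ gives

$$\lambda_\alpha\|\alpha\|_1+\mu\|e\|_n^2\le cL+C\kappa\tau_0z.$$

Together with the symmetric inequality, this yields

$$L\le C\kappa\tau_0z,\qquad\mu\|e\|_n^2+\nu\|e'\|_n^2\le C\kappa\tau_0.\tag{15}$$

In particular $\|\alpha\|_1+\|\beta\|_1\le C\tau_0$. Feasibility forces $\|\alpha\|_1\ge1/2$, so (15) also gives $z\ge1/(C\tau_0)$.

Next multiply (2) by the columns of $\mathbf A$ and $\mathbf B$, and use (3). We obtain

$$\mathbf Ry-\mu x=O(\kappa\tau_0),\qquad\mathbf Rx-\nu y=O(\kappa\tau_0),\qquad\mu-\nu=O(\kappa\tau_0).$$

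Therefore the unit vector $w=(x,y)/z$ satisfies

$$\left\|\begin{pmatrix}0&\mathbf R\\\mathbf R&0\end{pmatrix}w-\mu w\right\|_2\le C\kappa\tau_0^2\to0.$$

The matrix is fixed, with simple nonzero eigenvalues $\pm\rho_k$, and $\mu\ge0$. Hence, for some $k$, both $\mu$ and $\nu$ equal $\rho_k+o(1)$, and $w=\pm(\mathbf e_k,\mathbf e_k)/\sqrt2+o(1)$, where $\mathbf e_k$ is the $k$th coordinate vector.

Now (15) gives $\|e\|_n,\|e'\|_n\to0$, so $\|x\|_2,\|y\|_2\to1$. After a joint change of sign, $\|\mathbf Y(\alpha-\alpha_k^*)\|_n$ and $\|\mathbf X(\beta-\beta_k^*)\|_n$ tend to zero. Replacing sample covariances by population covariances changes their squares by at most $C\kappa\tau_0^2$. All bounds are uniform over fixed points, which proves part 1.

For part 2, we have $\rho_1\le\tau_0^2\max_{i,j}|(\Sigma_{YX})_{ij}|$. The stated initial pair therefore has $F\ge\rho_1/(2\tau_0^2)-C\kappa>0$, and Lemma 1 applies.

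For the converse, take the model of Theorem 3 with $r_2=\omega^2r_1$ and $r_1$ small. It has a proper fixed point at $\lambda=t(a+b/\omega)$, where $t<1$ can be made arbitrarily close to one. Append one variable to each side. Let these two variables have correlation $\rho_1$ and be independent of all others. Then (C4) holds with $K=\tau_0=1$.

The inner products of the new variables with the residuals are $O_P(n^{-1/2})=o_P(\lambda)$, so (11) still holds. The fixed point remains proper, and its population correlation is zero. ∎
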